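# Pseudopolynomial Network Formulations of Exact Knapsack Separation Need Almost Linearly Many Side Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd formulated the separation problem for a knapsack polyhedron with $n$ items and capacity $b$ as a network problem with $O(nb)$ arcs and $n$ side constraints. It is shown that this number of side constraints is nearly the least possible. The result concerns exact linear programming formulations in which the point to be separated enters affinely and only through the right-hand side. Any such formulation of pseudopolynomial size needs $\Omega(n/\log^2 n)$ side constraints in the worst case, even if the network is replaced by an arbitrary totally unimodular system and $b=O(n\log^4 n)$. If only $n^{1-\varepsilon}$ side constraints are allowed, some instances with $b=O(n^3)$ need $2^{\Omega(n^{\varepsilon/2})}$ variables. Corresponding bounds are derived for polyhedra that project onto the polar of the knapsack polyhedron. No complexity assumption is used.

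## 1 Introduction

Few discoveries help more in solving a large linear program than finding that it is a network problem with a handful of side constraints. The network can be treated combinatorially, and general linear algebra is needed only for what remains. The number of side constraints is therefore a basic measure of a formulation, distinct from its size.

A good example is the exact knapsack separation problem. Here $\mathcal P$ is the convex hull of the 0-1 solutions of one inequality with $n$ positive integer coefficients and right-hand side $b$, and one must either certify that a point $\hat x$ lies in $\mathcal P$ or produce a hyperplane separating it from $\mathcal P$. Boyd [7] solved this problem by sending a unit of flow through the dynamic programming network, subject to $n$ side constraints that tie the flow to $\hat x$. He observed that only these constraints keep the problem from being combinatorial, and he asked whether a combinatorial pseudopolynomial algorithm exists. The most direct route to one would be to find a different network, perhaps much larger but still of pseudopolynomial size, that needs few side constraints or none.

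Known lower bounds do not say whether this can be done. Following the approach of Yannakakis [21], Pokutta and Van Vyve [17] found knapsack polyhedra whose linear formulations all have size $2^{\Omega(\sqrt n)}$, and Pelleriti and Pokutta [15] recently obtained $2^{\Omega(n)}$. Such bounds count inequalities without regard to structure, and by Boyd's theorem they can never exceed $O(nb)$. Closer to our subject, Fiorini and Pashkovich [9] proved that certain polytopes with small linear descriptions are not projections of small uncapacitated flow polytopes. Their bounds allow neither capacities nor side constraints.

In this paper we show that Boyd's side constraints can be reduced in number by at most a factor $O(\log^2 n)$ in the worst case. We consider exact formulations whose right-hand side is an arbitrary affine function of $\hat x$ and whose matrix does not depend on $\hat x$. For all $n$ and $m\ge2$ we construct a knapsack with $n$ items and $b=O(n\log^4m)$ with the following property. If a formulation has at most $m$ variables and its matrix differs from a totally unimodular matrix by a matrix of rank $k$, then
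$$k+1=\Omega(n/\log^2 m).$$
For the single inequality $x_1+2x_2+\cdots+nx_n\le n$ we obtain $k+1=\Omega(n/\log^6m)$ for every $m\ge 2$.

The proof has three parts. We first show that a search problem on totally unimodular cones can be solved with little communication. This combines the path-halving protocol of Karchmer and Wigderson [12] with a balanced use of Seymour's decomposition like that of Aprile and Fiorini [2]. We then show that along any chain of $2k+1$ faces of $\mathcal P$ there is a step at which a perturbation of rank $k$ has no effect. This is what allows side constraints to be counted. Finally, we build a knapsack with a long chain of faces, each step of which contains a difficult search problem. Search problems were used earlier to bound the size of unrestricted formulations, notably by Göös, Jain, and Watson [10].

## 2 Formulations and Their Defect

For positive integers $a_1,\dots,a_n,b$ let
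$$\mathcal P=\operatorname{conv}\Big\{x\in\{0,1\}^n:\ \sum_{j=1}^n a_jx_j\le b\Big\}.$$
A *formulation* for $\mathcal P$ is a system
$$(S)\qquad Au=Bx+d,\qquad u\ge0$$
that has a solution $u$ if and only if $x\in\mathcal P$. The entries of $A$, $B$, and $d$ are arbitrary real numbers and may depend on the knapsack in any way. By the number of variables we mean the number of components of $u$. When $(S)$ is infeasible at $\hat x$, Farkas' lemma supplies a separating hyperplane.

The *defect* of a matrix $A$ is the least rank of $A-N$ over all totally unimodular matrices $N$ of the same dimensions. The defect of $(S)$ is that of $A$. An integral version of this notion was used for a different purpose by Bader, Hildebrand, Weismantel, and Zenklusen [3].

A totally unimodular system with $k$ arbitrary side constraints has defect at most $k$, since these rows can be replaced by zeros. The same holds for $k$ arbitrary side variables. In particular, Boyd's problem (E), with its error variables fixed at zero, is a formulation with $O(nb)$ variables and defect at most $n$ [7, Theorem 2].

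The form of $(S)$ covers the usual variants. Inequalities, free variables, and capacities that are affine in $x$ are handled by slack variables and negated columns, which do not increase the defect. A test that asks whether the minimum of a fixed objective is at most an affine function of $x$ adds one row and one variable, and so adds at most one to the defect. Programs in which $x$ enters the objective are treated in Section 7.

We will need deterministic communication protocols. Two players, Alice and Bob, hold separate inputs and exchange bits until both know an answer. Their computation is unrestricted. A protocol using at most $t$ bits on a product set of inputs partitions it into at most $2^t$ product sets, called rectangles, on each of which the answer is constant. Logarithms are to base 2, and $A_i$ denotes column $i$ of $A$.

## 3 Searching in Totally Unimodular Cones

A *configuration* $X$ is a finite set of lines through the origin of a real vector space. We write $X^\pm$ for the set of their rays. The following problem is *cone search* on $X$.

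> Both players know a ray $v\in X^\pm$. Alice knows a set $Z\subseteq X^\pm$ whose cone contains $v$. Bob knows a linear functional $g$ that is positive on $v$. They must find a ray of $Z$ on which $g$ is positive.

A configuration is called regular, graphic, or cographic if its matroid is. The nonzero columns of a totally unimodular matrix define a regular configuration. We use four standard facts, for which see Oxley [14].

**(M1)** No minor of a regular matroid consists of four distinct lines in a plane.

**(M2)** Two real representations of a regular matroid differ only by a linear isomorphism of their spans and by nonzero scalings of the vectors.

**(M3)** (Seymour [19].) A regular matroid that is not graphic, cographic, or the ten-element matroid $R_{10}$ is a 1-, 2-, or 3-sum of two regular matroids, each with fewer elements. Their common part $T$ is respectively empty, a single element that is not a loop, or a three-element circuit. The sum has as its elements those of the two parts outside $T$.

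**(M4)** (Brylawski [8].) Suppose two regular matroids have such a common part $T$. Let them be represented in real spaces $V_1,V_2$ so that the representations agree on $T$ and $V_1\cap V_2=\operatorname{span}T$. Then the union represents a regular matroid, their generalized parallel connection. In the situation of (M3), deleting $T$ from it gives the sum.

Call a configuration a *joint* if it is empty, is one line, or is three distinct coplanar lines. By (M1), if a joint $T$ is contained in a regular configuration $X$, then every line of $X$ in $\operatorname{span}T$ belongs to $T$.

**Lemma 1** *Let $T$ be a joint in a regular configuration $X$, and let $Z\subseteq X^\pm$. Then $K=\operatorname{cone}Z\cap\operatorname{span}T$ is generated by the rays of $T$ that it contains.*

*Proof.* Only the case of three lines needs an argument. Let $w\ne0$ be a boundary point of $K$ in the plane $\operatorname{span}T$. By Carathéodory's theorem, $w$ is a strictly positive combination of a linearly independent set $J$ of vectors on rays of $Z$. If $\operatorname{span}J$ contained the plane, $w$ would be interior to $K$. Hence $\operatorname{span}J$ meets the plane exactly in the line through $w$.

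Contract all but one element of $J$. The plane maps injectively to the quotient, and the remaining element becomes parallel to $w$. By (M1), $w$ lies on a line of $T$. Thus each of the six open sectors determined by $T$ is either contained in $K$ or disjoint from it. Since $K$ is closed, the lemma follows. □

A configuration is *basic* if it is graphic, is cographic, or has at most ten lines. A *decomposition tree* is a tree whose nodes $\nu$ carry basic configurations $X_\nu$ in a common space, subject to two conditions.

1. The union of the $X_\nu$ is regular.
2. For each edge $\nu\nu'$, the set $T=X_\nu\cap X_{\nu'}$ is a joint, and the spans of the unions on the two sides of the edge intersect in $\operatorname{span}T$.

Its *size* is $\sum_\nu(1+|X_\nu|)$. Every subtree is again a decomposition tree.

**Lemma 2** *A regular matroid with $m\ge1$ elements has a real representation whose nonzero vectors lie on lines of a decomposition tree of size $O(m)$.*

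*Proof.* We first note that any joint $T$ in the union of a decomposition tree is contained in a single node. This is clear unless $T$ has three lines. In that case consider any edge. Two lines of $T$ lie on one side, so the third lies in the span of that side. If the third line belongs to the other side, it lies in the span of the joint of the edge and hence belongs to that joint. So one side contains all of $T$, and we may repeat the argument in that subtree.

We now use induction. For graphic and cographic matroids and for $R_{10}$, one node suffices. Otherwise apply (M3), and take representations and trees for the two parts in spaces $V_1,V_2$. The common part gives a joint in each space. Any three distinct coplanar lines can be mapped linearly to any other three in a prescribed order. We can therefore identify the two joints with a single joint $T$, rescale so that the representations agree on the common part, and arrange that $V_1\cap V_2=\operatorname{span}T$. Add an edge between a node of each tree containing $T$.

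By (M4), the union is regular and contains a representation of the sum. Condition 2 holds for the new edge by construction. Consider an old edge in the first tree, with sides $X',X''$, where the second tree is attached to $X'$. Since $T\subseteq X'$,
$$(\operatorname{span}X'+V_2)\cap V_1=\operatorname{span}X'.$$
So condition 2 is preserved for this edge, and likewise for the edges of the second tree.

Sizes add under this operation. The parts have $m_1,m_2<m$ elements, with $m_1+m_2\le m+6$. Induction gives size at most $C\max\{m-6,1/2\}$ for a sufficiently large constant $C$. □

In a basic configuration the search can be arranged so that heavily weighted answers are found quickly.

**Lemma 3** *Let the lines of a basic configuration have positive integer weights, known to both players, with total $W$. Cone search has a protocol that uses $O((1+\log(W/w))\log 2W)$ bits whenever its answer lies on a line of weight $w$.*

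*Proof.* If there are at most ten lines, Alice sends $Z$ and Bob answers. In the other cases we use (M2) to pass to the standard representation by a graph, in which rays correspond to oriented edges, or arcs. Let $v=(p,p')$. We arrange that one player knows a simple directed path and the other a coloring of the nodes. The path will start at a white node and end at a black node, and any of its arcs from white to black will be an answer.

In the graphic case an arc is represented by the unit vector of its head minus that of its tail. Alice's set contains a path from $p$ to $p'$. Bob's functional is given by node potentials. He colors a node black if its potential exceeds that of $p$, and white otherwise.

In the cographic case the arcs are represented by coordinate functionals on the space of circulations, so $g$ is a circulation. If $v\in Z$, Alice says so and they stop. Otherwise write $v=\sum_{e\in Z}\lambda_e e$ with $\lambda\ge0$. Since $v-\sum\lambda_e e$ vanishes on all circulations, its coefficients are the differences of a node potential $\phi$. We have $\phi(p')>\phi(p)$, and every arc other than $\pm v$ along which $\phi$ decreases belongs to $Z$. Alice colors a node white if its potential exceeds $\phi(p)$, and black otherwise. Bob's circulation contains a simple path from $p'$ to $p$, avoiding $\pm v$, on whose arcs $g$ is positive.

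The owner of the path now names an arc such that the portions before and after it each have at most half the weight of the path. The other player reports the colors of its ends. If the tail is black, they keep the portion before it. If both ends are white, they keep the portion after it. Otherwise they stop. Each round uses $O(\log2W)$ bits, and an answer of weight $w$ is reached within $1+\log(W/w)$ rounds. □

**Theorem 1** *Cone search on the columns of a totally unimodular matrix with at most $m$ columns, $m\ge2$, can be solved with $O(\log^2m)$ bits.*

*Proof.* By Lemma 2 and (M2), it suffices to treat the union of a decomposition tree of size $S_0=O(m)$, with Bob's functional extended linearly if necessary. We describe a recursive protocol for a subtree of size $S$.

Choose a node $\nu$ whose removal leaves subtrees of sizes $S_j\le S/2$, $j\ge1$. Let $X_j$ be their unions and $T_j$ the joints attaching them to $\nu$. Alice partitions $Z$ into $Z_0\subseteq X_\nu^\pm$ and sets $Z_j\subseteq X_j^\pm$.

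Suppose first that $v\notin X_\nu^\pm$, say $v\in X_j^\pm$. Write a generator of $v$ as $w_j+w$, with $w_j\in\operatorname{cone}Z_j$ and $w\in\operatorname{cone}(Z\setminus Z_j)$. Condition 2 gives $w\in\operatorname{span}T_j$. Alice sends the set $Y$ of rays of $T_j$ in $\operatorname{cone}(Z\setminus Z_j)$. By Lemma 1, $v$ lies in $\operatorname{cone}(Z_j\cup Y)$. If $g$ is positive on no ray of $Y$, the players continue in subtree $j$ with $Z_j\cup Y$, and the answer must lie in $Z_j$. Otherwise Bob names a ray of $Y$ on which $g$ is positive, and it replaces $v$.

We may thus suppose that $v\in X_\nu^\pm$. Write a generator of $v$ as $w_0+\sum_{j\ge1}w_j$ with $w_j\in\operatorname{cone}Z_j$. Condition 2 gives $w_j\in\operatorname{span}T_j$ for $j\ge1$. Let $Y_j$ be the set of rays of $T_j$ in $\operatorname{cone}Z_j$. By Lemma 1,
$$v\subseteq\operatorname{cone}\Big(Z_0\cup\bigcup_{j\ge1}Y_j\Big).$$
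Give each line $\ell\in X_\nu$ the weight $1+\sum_{j:\ell\in T_j}S_j$. The total weight is at most $3S$. Lemma 3 yields a ray $z\in Z_0\cup\bigcup Y_j$ on which $g$ is positive. If $z\in Z_0$, the players stop. Otherwise Alice names $j$ with $z\in Y_j$, and they continue in subtree $j$ with the set $Z_j$ and the ray $z$.

In this last case the line of $z$ has weight at least $S_j$. Since $S/S_j\ge2$, every passage to a subtree $j$ therefore costs $O(\log(S/S_j)\log2S_0)$ bits. These costs telescope. The final stage costs $O(\log^2 2S_0)$ bits, so the total is $O(\log^2m)$. □

## 4 Side Constraints Along a Chain of Faces

Theorem 1 applies only to matrices of defect zero. We now show that a formulation of defect $k$ behaves like one of defect zero at some step of every sufficiently long chain of faces.

For faces $F\subseteq F'$ of $\mathcal P$, the following problem is *face search of length $r$* on $(F,F')$.

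> Both players know a point $p^1\in F'$. Alice knows points $z^1,\dots,z^r,p^2,\dots,p^r\in F'$ with $\sum_t z^t=\sum_t p^t$. Bob knows a nonempty face $G$ of $\mathcal P$ with $F\subseteq G$ and $p^1\notin G$. They must find $t$ such that $z^t\notin G$.

**Theorem 2** *Suppose $\mathcal P$ has a formulation with defect $k$ and at most $m$ variables, $m\ge2$. Let $\emptyset=F_0\subseteq F_1\subseteq\cdots\subseteq F_{2k+1}$ be faces of $\mathcal P$. For some $j\ge1$, face search of length $r$ on $(F_{j-1},F_j)$ can be solved with $O(\log^2m+\log r)$ bits.*

*Proof.* Write $A=N+L$, where $N$ is totally unimodular and $L$ has rank $k$. For a face $F$, let $I(F)$ be the set of indices $i$ such that $u_i>0$ in some solution of $(S)$ with $x\in F$. Put $I_j=I(F_j)$. For each $x\in\mathcal P$ fix a solution $u(x)$.

We begin by choosing $j$. Let $K_j$ and $K_j'$ be the spaces of vectors supported on $I_j$ in the kernels of $A$ and $N$, respectively. The spaces $LK_j$ and $LK_j'$ increase with $j$ and have dimension at most $k$. Hence at one of the $2k+1$ steps neither changes. Fix such a step $j$.

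If $y\in K_j$, there is $y^0\in K_{j-1}$ with $Ly^0=Ly$. Both $A$ and $L$ annihilate $y-y^0$, and so does $N$. The same reasoning applies with $A$ and $N$ exchanged. Thus
$$\text{each vector of }K_j\text{ agrees outside }I_{j-1}\text{ with a vector of }K'_j,\text{ and conversely.}\tag{1}$$

We next construct Bob's functional. Let $x^0$ be in the relative interior of $G$. Let $D$ be the cone generated by the columns of $A$, and let $D'$ be its smallest face containing $Bx^0+d$. Choose a functional $\eta$ that is nonnegative on $D$ and vanishes on $D$ exactly at the points of $D'$.

The affine function $\eta(Bx+d)$ is nonnegative on $G$ and zero at $x^0$, so it vanishes on $G$. Therefore
$$\eta A_i\ge0\ \text{ for all }i,\qquad \eta A_i=0\ \text{ for }i\in I(G)\supseteq I_{j-1}.\tag{2}$$
Moreover, $\eta(Bp^1+d)>0$. Otherwise $Bp^1+d\in D'$. Since $Bx^0+d$ is relatively interior to $D'$, system $(S)$ would then be feasible at $x^0+\varepsilon(x^0-p^1)$ for small $\varepsilon>0$. This point would lie in $\mathcal P$, forcing $p^1\in G$.

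By (1) and (2), $\eta Ay=0$ for all $y\in K'_j$. There is consequently a linear functional $g$ with
$$g(N_i)=\eta A_i\qquad(i\in I_j).\tag{3}$$

Bob sends an index $i$ with $u_i(p^1)>0$ and $\eta A_i>0$. Such an index exists because $\eta Au(p^1)>0$, and it belongs to $I_j\setminus I(G)$. If $u_i(z^t)>0$ for some $t$, then $z^t\notin G$ and Alice announces $t$.

Otherwise she forms
$$y=\sum_t u(z^t)-\sum_t u(p^t).$$
Then $y\in K_j$ and $y_i<0$. By (1) she can choose $y'\in K'_j$ agreeing with $y$ outside $I_{j-1}$. In particular $y'_i<0$, so $N_i$ lies in the cone of the vectors $y'_lN_l$, $l\ne i$. Also $g(N_i)>0$.

By Theorem 1, after $O(\log^2m)$ bits Alice knows an index $l\in I_j$ with $y'_l\,g(N_l)>0$. By (2) and (3), $y'_l>0$ and $l\notin I(G)$. Hence $y_l=y'_l>0$, and so $u_l(z^t)>0$ for some $t$. This point $z^t$ is not in $G$, and Alice announces $t$. □

Thus a chain of $h$ steps, at each of which face search is difficult, forces every small formulation to have defect at least $h/2$.

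## 5 A Difficult Search Problem

To obtain a long chain we need a search problem whose communication cost is proportional to the number of items needed to encode it. Linear bounds of this kind are due to Pitassi and Robere [16], and we claim no novelty for the method of this section. We give a short direct proof for a problem suited to our construction. It uses the index composition of Raz and McKenzie [18], a Fourier estimate as in Sherstov [20], and products of local functions on an expander in the spirit of [1, 5].

Let $s$ be a positive multiple of 12. By the theorem of Marcus, Spielman, and Srivastava [13], there is a 25-regular bipartite multigraph $H=(V,E)$ on $s$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{24}$. If $U\subseteq V$ has at most $s/12$ vertices, the number $e(U)$ of edges inside $U$ therefore satisfies
$$2e(U)\le 25|U|^2/s+2\sqrt{24}\,|U|\le12|U|.\tag{4}$$

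Let $\epsilon_v=1$ on one side of the bipartition and $\epsilon_v=-1$ on the other. Write $\delta(v)$ for the edges at $v$. Given $z\in\{-1,1\}^E$, the *load* of $v$ is $\epsilon_v\sum_{e\in\delta(v)}z_e$. The loads are odd and sum to zero, so some load is positive. For a positive integer $q$, with $[q]=\{1,\dots,q\}$, the following problem is *load search*.

> Alice knows $\alpha\in[q]^E$ and Bob knows $\beta\in\{-1,1\}^{E\times[q]}$. They must find a vertex of positive load for $z_e=\beta_{e,\alpha_e}$.

**Lemma 4** *There is a constant $q$, independent of $s$, for which load search requires at least $s$ bits.*

*Proof.* We first find a multilinear polynomial $\psi$ on $\{-1,1\}^{25}$ whose monomials all have degree at least 13 and which equals $-1$ whenever the coordinate sum is positive.

The points with positive sum are those with at most 12 negative coordinates. Polynomials of degree at most 12 can take arbitrary values on these points, because the functions $\prod_{i\in J}(1-z_i)$, $|J|\le12$, form a triangular system there. Choose such a polynomial equal to $-\prod_i z_i$ on these points, and multiply it by $\prod_i z_i$, using $z_i^2=1$. This gives $\psi$. Let $\Lambda$ be the sum of the absolute values of its coefficients, and fix $q\ge(2^{24}\Lambda)^2$.

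Put $\psi_v(z)=\psi(\epsilon_vz|_{\delta(v)})$ and $\psi_U=\prod_{v\in U}\psi_v$. With $r=s/12$, define
$$\Psi=\sum_{|U|\le r}\psi_U.$$
For $|U|\le r$, every monomial of $\psi_U$ has degree at least $13|U|-2e(U)\ge|U|$ by (4). The absolute values of its coefficients sum to at most $\Lambda^{|U|}$. When $\alpha$ and $\beta$ are independent and uniform, $z$ is uniform, and hence $\mathbb E\Psi=1$.

If $v$ has positive load then $\psi_v=-1$. The terms for $U$ and $U\cup\{v\}$ then cancel whenever $v\notin U$ and $|U|<r$, leaving
$$\Psi=\sum_{|U|=r,\ v\notin U}\psi_U.\tag{5}$$

For a rectangle $R=R_1\times R_2$ and a set $J\subseteq E$, the Cauchy–Schwarz inequality gives
$$\Big|\mathbb E\Big[1_R\prod_{e\in J}z_e\Big]\Big|^2\le\mathbb E_\beta\Big(\mathbb E_\alpha\Big[1_{R_1}(\alpha)\prod_{e\in J}\beta_{e,\alpha_e}\Big]\Big)^2\le q^{-|J|}.\tag{6}$$
For the last inequality, expand the square. A pair $\alpha,\alpha'$ contributes zero unless it agrees on $J$.

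On each rectangle $R$ of a correct protocol, (5) holds for the vertex $v$ that is its answer. Thus (6) gives
$$|\mathbb E[1_R\Psi]|\le2^s\Lambda^rq^{-r/2}\le2^{-s}.$$
These expectations sum to 1, so there are at least $2^s$ rectangles. □

## 6 The Knapsack Construction

Fix $q$ as in Lemma 4. We encode load search in the directed triangles of a graph $\Gamma$, and then encode many copies of $\Gamma$ in one knapsack.

Partition the edges of $H$ into perfect matchings numbered $0,\dots,24$. The graph $\Gamma$ has three kinds of nodes.

- There are 25 *hubs* $o_0,\dots,o_{24}$, with indices taken modulo 25.
- There is a *middle node* $(e,l)$ for each $e\in E$ and $l\in[q]$. If $e$ belongs to matching $i$, this node is adjacent to $o_i$ and $o_{i+1}$.
- There is an *apex* $(v,\pi)$ for each $v\in V$ and $\pi\in[q]^{\delta(v)}$. With $e_i$ the edge of matching $i$ at $v$, the apex is adjacent to the 50 nodes of the cycle
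$$C(v,\pi):\quad o_0,\ (e_0,\pi_{e_0}),\ o_1,\ \dots,\ o_{24},\ (e_{24},\pi_{e_{24}}),\ o_0.$$

We direct $C(v,\pi)$ in the displayed order if $\epsilon_v=1$ and in the opposite order otherwise. Each edge of $\Gamma$ is regarded as two opposite arcs. There are $\gamma s$ arcs, where $\gamma=50q+100q^{25}$ is a constant.

Every triangle of $\Gamma$ consists of an apex and an edge of its cycle. Call a directed triangle *forward* if it follows the direction of that cycle and *backward* otherwise. Let $x^+(v,\pi)$ be the average of the arc incidence vectors of the 50 forward triangles at $(v,\pi)$. Define $x^-(v,\pi)$ in the same way from the backward triangles.

**Lemma 5** *For each $\alpha\in[q]^E$,*
$$\sum_{v\in V}x^+(v,\alpha|_{\delta(v)})=\sum_{v\in V}x^-(v,\alpha|_{\delta(v)}).\tag{7}$$
*For each $\beta$ there are arc lengths $\mu$ under which every directed triangle has nonnegative length and, for every apex,*
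$$\mu x^\pm(v,\pi)=|\tau|\pm\tau,\qquad\text{where }\tau=\frac{\epsilon_v}{50}\sum_{e\in\delta(v)}\beta_{e,\pi_e}.\tag{8}$$

*Proof.* Each arc at an apex occurs in one forward and one backward triangle. So $50(x^+-x^-)$ is the incidence vector of the directed cycle minus that of its reverse. For an edge $e$ of $H$, the cycles selected by $\alpha$ at its two ends pass through $(e,\alpha_e)$ in opposite directions. This proves (7).

For $e$ in matching $i$, give the arc from $o_i$ to $(e,l)$ length $\beta_{e,l}$ and its reverse length $-\beta_{e,l}$. Give both arcs between $(e,l)$ and $o_{i+1}$ length zero. The cycle $C(v,\pi)$ then has length $50\tau$. There is therefore a function $\phi$ on its nodes with
$$\phi(p')-\phi(p)=\mu(p,p')-\tau$$
for each of its arcs $(p,p')$. Give the arc from the apex to $p$ length $|\tau|/2+\phi(p)$, and its reverse length $|\tau|/2-\phi(p)$. Every forward triangle at this apex has length $|\tau|+\tau$, and every backward triangle has length $|\tau|-\tau$. Distinct apexes have no incident arcs in common, so these choices are compatible. □

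By the theorem of Bose and Chowla [6], the nodes of $\Gamma$ can be given integer labels $\lambda(p)\in[1,M]$, with $M=O(s^3)$, so that a sum of three labels determines the multiset of the three nodes. We use differences of labels to recognize triangles, as in reductions from triangle detection to 3SUM [11]. To keep the copies apart we use strict convexity, as in Behrend's construction [4].

**Lemma 6** *Let $h\ge1$ and $R\ge45hM$ be integers. There is a knapsack of capacity $3R$ whose items are the arcs of $h$ copies of $\Gamma$ and whose weights are distinct integers in $[4R/5,6R/5]$, with the following property. For each $j\le h$, the convex hull $F_j$ of the incidence vectors of the directed triangles in the first $j$ copies is a face of its polyhedron.*

*Proof.* Let $\kappa$ equal 0 on hubs, 1 on middle nodes, and 2 on apexes. The arc $(p,p')$ in copy $t\in[h]$ receives weight
$$R+7h\big(\lambda(p')-\lambda(p)\big)+t\big(\kappa(p')-\kappa(p)\big).$$
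This differs from $R$ by at most $9hM\le R/5$. A sum of two labels also determines its two nodes, so distinct arcs of $\Gamma$ have distinct label differences. The last term has absolute value at most $2h$, and $\kappa(p')\ne\kappa(p)$. It follows that all weights are distinct.

A set of total weight $3R$ has exactly three items. Their last terms sum to at most $6h$ in absolute value. Hence the label differences and the last terms must each sum to zero. The first condition says that the three heads and the three tails form the same multiset. Since there are no loops, the arcs form a directed triangle of $\Gamma$, though they may come from different copies.

Let $t_3$ be the copy of the arc between the hub and the apex, and let $t_1,t_2$ be the other two copies. The second condition says that $t_1+t_2=2t_3$.

Assign cost $-2t^2$ to the arcs between hubs and apexes in copy $t$, and cost $t^2$ to its other arcs. A set of total weight $3R$ has cost
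$$t_1^2+t_2^2-2t_3^2=(t_1-t_2)^2/2.$$
This is nonnegative, and it is zero exactly when all three arcs lie in one copy. Conversely, every directed triangle in one copy has weight $3R$. So $F_h$ is a face of the face on which the knapsack constraint is tight. Setting the variables of the later copies to zero gives $F_j$. □

We can now combine the three parts of the argument.

**Theorem 3** *There is a constant $c>0$ such that the following statements hold for all integers $n\ge1$ and $m\ge2$.*

*(a) There is a knapsack with $n$ items and capacity $b=O(n\log^4m)$ for which every formulation with at most $m$ variables has defect $k$ satisfying*
$$k+1\ge\frac{cn}{\log^2m}.$$

*(b) For the knapsack $\sum_{j=1}^n jx_j\le n$, every formulation with at most $m$ variables has defect $k$ satisfying*
$$k+1\ge\frac{cn}{\log^6m}.$$

*Proof.* Suppose that fixing some variables of $\mathcal P$ at 0 or 1 leaves the knapsack of Lemma 6. We regard $\emptyset=F_0,F_1,\dots,F_h$ as faces of $\mathcal P$. Suppose also that $\mathcal P$ has a formulation with at most $m$ variables and defect $k$, where $h\ge2k+1$. Let $j$ be given by Theorem 2. We solve load search using copy $j$ of $\Gamma$.

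Bob takes the lengths $\mu$ of Lemma 5 on copy $j$, extends them by zero, and puts
$$G=\{x\in F_j:\mu x=0\}.$$
This is a face containing $F_{j-1}$, and it is nonempty by (8). Again by (8), the point $x^+(v,\alpha|_{\delta(v)})$ lies outside $G$ exactly when $v$ has positive load. The point $x^-(v,\alpha|_{\delta(v)})$ lies outside $G$ exactly when $v$ has negative load.

Alice sends $\alpha|_{\delta(v_0)}$ for a fixed vertex $v_0$, using a constant number of bits, and Bob reports the sign of its load. If it is positive they are done. Otherwise both know the point $p^1=x^-(v_0,\alpha|_{\delta(v_0)})\notin G$. Equation (7) now gives an instance of face search of length $s$, whose answer is a vertex of positive load. Theorem 2 and Lemma 4 imply
$$s\le C(\log^2m+\log s)\tag{9}$$
for an absolute constant $C$.

Choose $s=\Theta(\log^2m)$, a multiple of 12, large enough that (9) fails. For this $s$ we have shown that $h\le2k$.

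For (a), take $h=\lfloor n/(\gamma s)\rfloor$. If $h\ge1$, use Lemma 6 with $R=45hM$ and add items of weight 1 until there are $n$ items. The capacity is $O(hs^3)=O(n\log^4m)$. Fixing the added variables at zero gives $h\le2k$. If $h=0$, this inequality holds for any knapsack, and we take one of capacity 1. In either case $n/(\gamma s)<2k+1$, which proves (a).

For (b), take $R=\lfloor n/3\rfloor$ and $h=\lfloor n/(135M)\rfloor$, so that $R\ge45hM$. If $h\ge1$, the weights in Lemma 6 are distinct members of $\{3,\dots,n\}$. If $n-3R>0$, fix the variable of weight $n-3R\in\{1,2\}$ at one. Fix all other variables not used in Lemma 6 at zero. This gives $h\le2k$, which also holds trivially if $h=0$. Hence $n/(135M)<2k+1$. Since $M=O(\log^6m)$, (b) follows. □

The two ends of this tradeoff are worth recording separately.

**Corollary 1** *Fix $\rho\ge1$ and $0<\varepsilon\le1$, and let $n$ be sufficiently large.*

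*(a) For some knapsack with $n$ items and $b=O(n\log^4n)$, every formulation with at most $(nb)^\rho$ variables has defect $\Omega(n/\log^2n)$.*

*(b) For some knapsack with $n$ items and $b=O(n^3)$, every formulation with defect at most $n^{1-\varepsilon}$ has $2^{\Omega(n^{\varepsilon/2})}$ variables.*

*Proof.* For (a), apply Theorem 3(a) with $m=\lceil n^{3\rho}\rceil$. For large $n$ we have $b\le n^2$, and so $(nb)^\rho\le m$. For (b), apply it with $m=\lfloor2^{\sqrt c\,n^{\varepsilon/2}/2}\rfloor$. Then $b=O(n^{1+2\varepsilon})$, and a formulation with at most $m$ variables has $k+1\ge4n^{1-\varepsilon}>n^{1-\varepsilon}+1$. □

## 7 Projected Polyhedra

Boyd also studied the dual of his formulation, his problem (F). Its constraints describe node potentials together with $n$ additional variables, so its matrix has defect at most $n$. He showed that its feasible region maps onto the normalized polar
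$$\mathcal P^*=\{(\mu,\sigma):\ \mu x+\sigma\le0\text{ for all }x\in\mathcal P,\ \ -1\le\mu_j\le1\text{ for all }j\}.$$
In this form of the separation problem the feasible region is fixed and $\hat x$ enters the objective. Our bounds carry over to it.

**Theorem 4** *Suppose $\mathcal P^*$ is an affine image of $Q=\{w:Cw\le f\}$, where $f$ is any real vector and $C$ has defect $k$ and fewer than $m$ rows. Then $\mathcal P$ has a formulation with at most $m$ variables and defect at most $k+1$. In particular, $k+2\ge cn/\log^2m$ for the knapsack of Theorem 3(a).*

*Proof.* Let $w\mapsto(\mu(w),\sigma(w))$ be the affine map. Write
$$\mu(w)x+\sigma(w)=\xi(x)^Tw+\xi_0(x),$$
where $\xi$ and $\xi_0$ are affine in $x$. A point $x$ belongs to $\mathcal P$ exactly when this expression is nonpositive for all $w\in Q$. Since $Q$ is nonempty, linear programming duality shows that this is equivalent to the feasibility of
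$$C^Tu=\xi(x),\qquad f^Tu+u_0=-\xi_0(x),\qquad u\ge0,\quad u_0\ge0.$$
Transposition preserves the defect. Replacing the last row by zeros shows that this system has defect at most $k+1$. □

The additional variables in Boyd's dual are therefore also needed in the worst case, up to a factor $O(\log^2n)$, if the size is to remain pseudopolynomial.

Theorem 4 also reveals an asymmetry between Boyd's two projection theorems. Every knapsack polyhedron is a projection of a flow polytope with $O(nb)$ arcs. By Theorem 4 and Corollary 1(b) with $\varepsilon=1$, there are knapsacks with $b=O(n^3)$ for which any flow polyhedron projecting onto $\mathcal P^*$ has $2^{\Omega(\sqrt n)}$ arcs, even when arbitrary real capacities are allowed.

## 8 Conclusions

The worst-case number of side constraints needed in a pseudopolynomial network formulation of the form $(S)$ has been placed between $\Omega(n/\log^2n)$ and Boyd's $n$. The lower bound persists for arbitrary totally unimodular systems and arbitrary real perturbations of low rank. It holds already for capacities nearly linear in $n$, where knapsack optimization is a longest path problem in an acyclic network of nearly quadratic size.

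The result closes the direct route to a combinatorial separation algorithm, but it does not show that no such algorithm exists. It says nothing about methods that solve an adaptively chosen sequence of network problems, about networks that depend on $\hat x$, or about approximate separation. The constant $c$ obtained here is also very small, so the bounds are of asymptotic interest only.

Finally, the factor $\log^2n$ comes from the protocol of Theorem 1, which obliges us to spend $\Theta(\log^2n)$ items on each step of the chain of faces. Whether every knapsack has a pseudopolynomial formulation with $o(n)$ side constraints remains open.

## References

[1] Alekhnovich, M. and A. A. Razborov. 2001. Lower Bounds for Polynomial Calculus: Non-binomial Case. *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 190-199.

[2] Aprile, M. and S. Fiorini. 2022. Regular Matroids Have Polynomial Extension Complexity. *Mathematics of Operations Research* **47**, 540-559.

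[3] Bader, J., R. Hildebrand, R. Weismantel, and R. Zenklusen. 2018. Mixed Integer Reformulations of Integer Programs and the Affine TU-dimension of a Matrix. *Mathematical Programming* **169**, 565-584.

[4] Behrend, F. A. 1946. On Sets of Integers Which Contain No Three Terms in Arithmetical Progression. *Proceedings of the National Academy of Sciences* **32**, 331-332.

[5] Benabbas, S., K. Georgiou, A. Magen, and M. Tulsiani. 2012. SDP Gaps from Pairwise Independence. *Theory of Computing* **8**, 269-289.

[6] Bose, R. C. and S. Chowla. 1962. Theorems in the Additive Theory of Numbers. *Commentarii Mathematici Helvetici* **37**, 141-147.

[7] Boyd, E. A. 1991. A Pseudopolynomial Problem Formulation for Exact Knapsack Separation. Technical Report CRPC-TR91145, Center for Research on Parallel Computation, Rice University.

[8] Brylawski, T. 1975. Modular Constructions for Combinatorial Geometries. *Transactions of the American Mathematical Society* **203**, 1-44.

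[9] Fiorini, S. and K. Pashkovich. 2015. Uncapacitated Flow-based Extended Formulations. *Mathematical Programming* **153**, 117-131.

[10] Göös, M., R. Jain, and T. Watson. 2018. Extension Complexity of Independent Set Polytopes. *SIAM Journal on Computing* **47**, 241-269.

[11] Jafargholi, Z. and E. Viola. 2016. 3SUM, 3XOR, Triangles. *Algorithmica* **74**, 326-343.

[12] Karchmer, M. and A. Wigderson. 1990. Monotone Circuits for Connectivity Require Super-logarithmic Depth. *SIAM Journal on Discrete Mathematics* **3**, 255-265.

[13] Marcus, A. W., D. A. Spielman, and N. Srivastava. 2018. Interlacing Families IV: Bipartite Ramanujan Graphs of All Sizes. *SIAM Journal on Computing* **47**, 2488-2509.

[14] Oxley, J. 2011. *Matroid Theory*, second edition. Oxford University Press, Oxford.

[15] Pelleriti, N. and S. Pokutta. 2026. Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence. arXiv:2612.35578.

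[16] Pitassi, T. and R. Robere. 2017. Strongly Exponential Lower Bounds for Monotone Computation. *Proceedings of the 49th ACM Symposium on Theory of Computing*, 1246-1255.

[17] Pokutta, S. and M. Van Vyve. 2013. A Note on the Extension Complexity of the Knapsack Polytope. *Operations Research Letters* **41**, 347-350.

[18] Raz, R. and P. McKenzie. 1999. Separation of the Monotone NC Hierarchy. *Combinatorica* **19**, 403-435.

[19] Seymour, P. D. 1980. Decomposition of Regular Matroids. *Journal of Combinatorial Theory B* **28**, 305-359.

[20] Sherstov, A. A. 2011. The Pattern Matrix Method. *SIAM Journal on Computing* **40**, 1969-2000.

[21] Yannakakis, M. 1991. Expressing Combinatorial Optimization Problems by Linear Programs. *Journal of Computer and System Sciences* **43**, 441-466.
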